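\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}[1]{\langle #1\rangle_n}

\title{Sharp Bias Terms for Adaptive Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surendran, Fermanian, Godichon-Baggioni and Le Corff showed that adaptive methods driven by bounded, biased gradient estimators converge on smooth non-convex objectives at the rate $\mathcal O(\log n/\sqrt n)$, plus a bias term. We determine the exact order of this term. For Adagrad in dimension $d$, with bias $b$, noise variance $\sigma^2$ and regularization $\delta$, it is, up to universal constants,
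\[
b^2+\sigma\psi+\psi^2,\qquad \psi=b\sqrt{d\log\big(1+b^2/(d\delta)\big)}.
\]
The earlier bound grows like $1/\delta$, whereas this one is logarithmic in $1/\delta$. Our upper bound is non-asymptotic and needs no boundedness assumption. It extends, with matching lower bounds, to polynomially decaying bias and regularization and to noise satisfying only expected smoothness. It follows that Adagrad with regularization $n^{-2\beta}$ and bias $n^{-\alpha}$ keeps the rate $\log n/\sqrt n$ if and only if $\alpha\ge 1/4+\beta/2$. For estimators bounded by $M$, the exact bias term of AMSGRAD is $b^2+M\min\{b^2/\sqrt\delta,\,b\sqrt d,\,M\}$. The same holds for Adam and RMSProp, up to an error that vanishes as their second-moment parameter tends to one.
\end{abstract}

\section{Introduction}

We study the minimization of a smooth, possibly non-convex function $V:\R^d\to\R$ by recursions of the form
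\begin{equation}\label{eq:asa}
\theta_{k+1}=\theta_k-\gamma_kA_km_k,\qquad k\ge1 .
\end{equation}
Here $m_k$ is an estimator $g_k$ of $\nabla V(\theta_k)$, or a moving average of such estimators, and $A_k$ is a diagonal matrix computed from $g_1,\dots,g_k$. Adagrad \cite{duchi}, Adam \cite{kingma} and AMSGRAD \cite{reddi} are of this type. When $g_k$ comes from self-normalized importance sampling, a finite run of a Markov chain or a truncated inner solver, it has a bias $b_k$, which can be reduced only by more computation.

To choose this computational effort, one must know what the bias costs. For Stochastic Gradient Descent (SGD) with bounded variance, a bias $b$ adds a term of order $b^2$ to the expected squared gradient norm \cite{ajalloeian}. For adaptive methods, the reference result is due to Surendran et al.\ \cite[Corollary 4.5 and Theorem 4.6]{surendran}. Assuming $\|g_k\|\le M$, they obtain the rate $\mathcal O(\log n/\sqrt n)$ plus a bias term. The value of this term for Adagrad, given in their Appendix A.5, is
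\begin{equation}\label{eq:old}
\frac{M\sqrt{M^2+\delta}}{\delta}\,b^2,
\end{equation}
where $\delta$ is the regularization in $A_k$. This is very large for usual values such as $\delta=10^{-8}$. It is also uninformative for the classical form of Adagrad, whose effective regularization at step $k$ is $\delta/k$. To our knowledge, it was not known whether any amplification of $b^2$ is unavoidable.

We settle this question with the following results.
\begin{itemize}
\item We prove a non-asymptotic bound for Adagrad in which bounded estimators are replaced by expected smoothness, and the regularization may decay as fast as $1/k$ (Theorem~\ref{thm:up}). In the setting of \eqref{eq:old}, the bias term becomes $b^2+Mb\sqrt{d\log(1+b^2/(d\delta))}$.
\item We show that our bias term is optimal up to a universal constant, jointly in the bias, the regularization, the dimension and the three noise parameters (Theorem~\ref{thm:low}). This gives exact rates and exact thresholds for the decay of the bias (Corollary~\ref{cor:rates}).
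\item For bounded estimators, we prove matching upper and lower bounds for AMSGRAD. They extend to Adam and RMSProp up to an additive error (Theorem~\ref{thm:ema}).
\item We show that Adagrad does not amplify a bias that comes from a decreasing sequence of surrogate objectives, as in Importance Weighted Autoencoders (Corollary~\ref{cor:sur}).
\end{itemize}

\textbf{Organization of the paper.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:frame} defines the algorithms and the assumptions. The upper and lower bounds are stated in Section~\ref{sec:results} and applied to Monte Carlo estimators in Section~\ref{sec:appli}. The proofs are in the appendix.

\section{Setting and Related Works}\label{sec:related}

As in \cite{surendran}, we assess a run of length $n$ by $\E[\|\nabla V(\theta_R)\|^2]$, where $R$ is uniform on $\{1,\dots,n\}$ and independent of the run.

\textbf{Adaptive steps with unbiased gradients.} The rate $\log n/\sqrt n$ was obtained under boundedness assumptions in \cite{ward,defossez}. These papers compare the random step with a predictable one, and we use the comparison of \cite{defossez}. Boundedness was later removed in \cite{faw,wang,attia,hong,jin24}, and lower bounds for Adagrad appear in \cite{rjiang,crawshaw}. We control state-dependent noise through the largest objective gap along the run, as in \cite{attia,hong}. We claim no new rate in the unbiased case.

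\textbf{Biased gradients.} Non-adaptive methods are analyzed in \cite{karimi,ajalloeian,demidovich}. The closest work to ours is \cite{surendran}, which rests on a lower bound for $\E[\langle\nabla V(\theta_k),A_kg_k\rangle]$ at each separate step. Godichon-Baggioni et al.\ \cite{godichon} combine Adagrad and AMSGRAD with multilevel estimators, which lower the cost of reaching a given bias. Bellavia et al.\ \cite{bellavia} allow biased oracles in a bound-constrained version of Adagrad, with guarantees in terms of the root mean square error of the oracle. We know of no earlier matching bounds on the bias term of these algorithms.

\textbf{Bias created by normalization.} Under centered heavy-tailed noise, the adaptive normalization itself creates a bias. Jin et al.\ \cite{jin26} and Jiang \cite{wjiang} recently obtained sharp rates in that setting. Two ideas in our proofs appear in their work. One is to pass from a weighted to an unweighted sum of squared gradients through a second moment bound. The other is a hard instance on which the iterates first climb and then descend slowly. The ingredients specific to our problem are a bound on the cumulative effect of the bias (Lemma~\ref{lem:bias}) and a climb, exponentially accelerated in all coordinates, that attains it.

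\section{Adaptive Stochastic Approximation}\label{sec:frame}

\subsection{Framework}

The point $\theta_1$ is deterministic, and $\E_k$ denotes expectation conditional on the history before $g_k$ is drawn. We write $h_k=\E_k[g_k]$ and $\varsigma_k^2=\E_k[\|g_k-h_k\|^2]$. Squares and maxima of vectors are taken coordinate-wise. In \eqref{eq:asa} we fix $c>0$ and set
\[
\gamma_k=c/\sqrt k,\qquad A_k=\big[\delta_kI_d+\mathrm{Diag}(\hat v_k)\big]^{-1/2}.
\]

For \emph{Adagrad}, $m_k=g_k$ and $\hat v_k=k^{-1}\sum_{j\le k}g_j^2$. We call a positive sequence $(\delta_k)$ \emph{admissible} if $\delta_k$ is non-increasing and $k\delta_k$ is non-decreasing. The constant sequence gives the algorithm of \cite{surendran}. The sequence $\delta_k=\delta_1/k$ gives classical Adagrad, with steps $c(\delta_1+\sum_{j\le k}g_{j,i}^2)^{-1/2}$.

The \emph{moving average methods} use a constant $\delta_k=\delta>0$, parameters $\rho_1,\rho_2\in[0,1)$, and
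\[
m_k=\rho_1m_{k-1}+(1-\rho_1)g_k,\qquad v_k=\rho_2v_{k-1}+(1-\rho_2)g_k^2,\qquad m_0=v_0=\hat v_0=0 .
\]
AMSGRAD takes $\hat v_k=\max(\hat v_{k-1},v_k)$. Adam, considered here without its initialization correction, takes $\hat v_k=v_k$. RMSProp is Adam with $\rho_1=0$.

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{H1}] The gradient of $V$ is $L$-Lipschitz with $L>0$, $V_*=\inf V$ is finite, and $V(\theta_1)-V_*\le\Delta$.
\end{itemize}
A standard consequence is $\|\nabla V\|^2\le2L(V-V_*)$.
\begin{itemize}
\item[\textbf{H2}] There is a deterministic non-increasing sequence $(b_k)$ such that $\|h_k-\nabla V(\theta_k)\|\le b_k$ almost surely.
\end{itemize}
For $b_k\propto k^{-\alpha}$, this is the bias condition of \cite[Corollary 4.5]{surendran}. The direction of the bias may depend on the time and on the past.
\begin{itemize}
\item[\textbf{H3}] There are $\sigma_0,\sigma_1,\sigma_2\ge0$ such that, almost surely,
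\[
\varsigma_k^2\le\sigma_0^2+\sigma_1^2\|\nabla V(\theta_k)\|^2+\sigma_2^2\big(V(\theta_k)-V_*\big).
\]
\end{itemize}
This is the expected smoothness condition of \cite{khaled}, written for the conditional variance. Neither H2 nor H3 involves $A_k$. The last assumption is needed only for the moving average methods.
\begin{itemize}
\item[\textbf{H4}] There is $M\ge b_1$ such that $\|g_k\|\le M$ almost surely.
\end{itemize}
It implies H3 with $\sigma_0=M$ and $\sigma_1=\sigma_2=0$.

\section{Convergence Results}\label{sec:results}

The letter $C$ denotes universal constants. For a sequence $(x_k)$, let $\avg{x}=n^{-1/2}\sum_{k=1}^nk^{-1/2}x_k$. The bias enters our bounds through
\[
\psi_k=b_k\sqrt{d\log\Big(1+\frac{b_k^2}{d\delta_k}\Big)},\qquad
\psi_k^\circ=\min\Big\{\frac{b_k^2}{\sqrt{\delta_k}},\,b_k\sqrt d\Big\}.
\]
Since $\frac12\min\{x,1\}\le\log(1+x)\le x$, we have $\psi_k^\circ\le\sqrt2\,\psi_k$ and $\psi_k\le b_k^2/\sqrt{\delta_k}$. The noise enters through
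\[
\Phi_n(x)=\sigma_0x+(1+\sigma_1^2)x^2+\sigma_2\,c^{1/2}n^{1/4}x^{3/2}.
\]

\subsection{Adagrad without bounded gradients}

Let $\chi^2=2L\sigma_1^2+\sigma_2^2$, $B_n=\sqrt{2L\Delta}+Lcn\sqrt d$ and $J_n=(B_n+b_1)^2+\sigma_0^2+\chi^2B_n^2/(2L)$. Define
\[
\ell_n=\log\Big(e^3+\frac{nJ_n}{\delta_1}\Big),\qquad
\tau_n=\frac{\Delta/c+(Lc+\sigma_0)\,d\,\ell_n+c\chi^2d^2\ell_n^2}{\sqrt n}.
\]

\begin{theorem}\label{thm:up}
Under H1--H3, Adagrad with any $c>0$ and any admissible $(\delta_k)$ satisfies, for every $n\ge1$,
\begin{equation}\label{eq:up}
\E\big[\|\nabla V(\theta_R)\|^2\big]\le C\Big[\avg{b^2}+\Phi_n\big(\avg{\psi}\big)\Big]+C\Big[\sqrt{\delta_n}\,\tau_n+\Phi_n(\tau_n)\Big].
\end{equation}
\end{theorem}

The second bracket is $\mathcal O(\log n/\sqrt n)$ when $\sigma_1=\sigma_2=0$, and $\mathcal O(\log^3n/\sqrt n)$ in general. The first bracket is the bias term.

To compare it with \eqref{eq:old}, assume H4 and take $b$ and $\delta$ constant. The bias term is then of order at most $b^2+M\psi$. Indeed, $\psi^2\le M\psi$ if $\psi\le M$, and otherwise we may use $\|\nabla V(\theta_k)\|\le2M$. For $\delta\le M^2$, this improves \eqref{eq:old} by a factor of order at least $M/\sqrt\delta$. As $\delta\to0$, it grows like $\sqrt{\log(1/\delta)}$ instead of $1/\delta$.

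The reason for the gain is as follows. At a single step, the bias may be multiplied by $\delta^{-1/2}$. However, a coordinate cannot move without increasing its own sum of squared gradients, which reduces its later steps. The proof therefore bounds the effect of the bias over blocks of iterations.

\subsection{Optimality of the bias term}

\begin{theorem}\label{thm:low}
Fix $d\ge1$, $L,c>0$, $\sigma_0,\sigma_1,\sigma_2\ge0$ and an admissible $(\delta_k)$. Let $(b_k)$ be non-increasing, with
\begin{equation}\label{eq:slow}
b_k\ge k^{-\bar\alpha}\quad\text{for some }\bar\alpha<1/2\text{ and all large }k .
\end{equation}
For every sufficiently large $n$, there are an objective and an estimator satisfying H1--H3 with $\Delta=0$ on which Adagrad has
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\ge C^{-1}\big[b_n^2+\Phi_n(\psi_n)\big].
\]
If $\sigma_2=0$ and $(\psi_n)$ is bounded, these estimators are bounded uniformly in $n$.
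\end{theorem}

Only the threshold on $n$ depends on the parameters. In particular, no fixed choice of $c$ removes the amplification of the bias.

Let $\mathcal R_n$ be the supremum of $\E[\|\nabla V(\theta_R)\|^2]$ for Adagrad over all problems satisfying H1--H3 with given constants. The two theorems determine its order whenever the bias dominates.

\begin{corollary}\label{cor:rates}
Let $\sigma_0>0$, $b_k=b_1k^{-\alpha}$ and $\delta_k=\delta_1k^{-2\beta}$, with $b_1>0$, $\alpha\ge0$ and $0\le\beta\le1/2$. Set $q=\max\{\alpha,2\alpha-\beta\}$.
\begin{itemize}
\item[(i)] If $\sigma_2=0$ and $\alpha=0$, then for large $n$, $\mathcal R_n$ is within universal constant factors of $b_1^2+\sigma_0\psi_n+(1+\sigma_1^2)\psi_n^2$.
\item[(ii)] If $\sigma_2=0$ and $0<q<1/2$, then
\[
\mathcal R_n=\begin{cases}\Theta\big(n^{\beta-2\alpha}\big)&\text{if }\beta\le\alpha,\\ \Theta\big(n^{-\alpha}\sqrt{\log n}\big)&\text{if }\beta>\alpha.\end{cases}
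\]
\item[(iii)] If $\sigma_1=\sigma_2=0$, then $\mathcal R_n=\mathcal O(\log n/\sqrt n)$ if and only if $\alpha\ge1/4+\beta/2$.
\item[(iv)] If $\sigma_2>0$, then $\mathcal R_n=\Theta(n^{1/4}\psi_n^{3/2})$ for $q<1/2$, and $\mathcal R_n\to0$ if and only if $q>1/6$.
\end{itemize}
\end{corollary}

For $\beta>0$, the estimates of \cite[Corollary 4.3 and Appendix A.5]{surendran} give $\mathcal O(n^{2\beta-1/2}+n^{2\beta-2\alpha})$ under H4. This does not tend to zero once $\beta\ge1/4$. For $\alpha=1/4$ and $\beta=1/8$ it equals $n^{-1/4}$, whereas the true rate is $n^{-3/8}$.

By (iii), the sufficient condition $\alpha\ge1/4$ of \cite{surendran} is also necessary when $\delta$ is constant. Classical Adagrad is more sensitive. It requires $\alpha\ge1/2$, and by (i) a constant bias makes its worst-case error grow like $d\,b_1^2\log n$.

\subsection{AMSGRAD, Adam and RMSProp}

\begin{theorem}\label{thm:ema}
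Let $\iota=0$ for AMSGRAD, and $\iota=1$ for Adam and RMSProp.
\begin{itemize}
\item[(i)] Under H1, H2 and H4, for every $n\ge1$,
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\le6\avg{b^2}+4M\min\big\{\avg{\psi^\circ},M\big\}
+K\Big(\frac{\log n+(1-\rho_2)^{-1}}{\sqrt n}+\iota(1-\rho_2)\Big),
\]
where $K$ depends only on $L,\Delta,M,\delta,d,c$ and $\rho_1$.
\item[(ii)] Fix the parameters of the algorithm, $d\ge1$, $L>0$, a non-increasing $(b_k)$ satisfying \eqref{eq:slow}, and $M\ge b_1$. For every sufficiently large $n$, there is a problem satisfying H1, H2 and H4 with $\Delta=0$ on which
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\ge C^{-1}\big[b_n^2+M\min\{\psi_n^\circ,M\}\big].
\]
\end{itemize}
\end{theorem}

The bias term of these methods stays bounded as $\delta\to0$. It is quadratic in $b$ below $\sqrt{d\delta}$, and linear above this level until it reaches order $M^2$.

The term $1-\rho_2$ comes from the correlation between $A_k$ and $g_k$, and we do not claim that it is optimal. It is absent from the statement for RMSProp in \cite[Corollary 4.5]{surendran}, but the proof there controls this correlation only for Adagrad. With fixed $\rho_2$, Adam and RMSProp can fail to converge even without bias \cite{reddi}.

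\section{Applications}\label{sec:appli}

\subsection{Monte Carlo effort per iteration}

Suppose that an estimator built from $N$ samples has bounded variance and bias at most $B/N$, as is typical of self-normalized importance sampling. By Corollary~\ref{cor:rates}(iii), taking $N_k=\lceil k^{1/4+\beta/2}\rceil$ gives Adagrad the rate $\log n/\sqrt n$. No smaller exponent can be justified from these two properties alone. The total number of samples is of order $n^{5/4}$ for constant regularization and $n^{3/2}$ for classical Adagrad.

\subsection{Surrogate objectives and IWAE}

Many biased estimators are unbiased for an approximation of $V$, a point of view used for SGD in \cite{hu}. Our upper bound can exploit this structure.

\begin{corollary}\label{cor:sur}
Let $V_1\ge V_2\ge\cdots$ be functions with $L$-Lipschitz gradients and a common lower bound $V_*$, with $V_1(\theta_1)-V_*\le\Delta$. If H2 and H3 hold with $V_k$ in place of $V$ at step $k$, then $\E[\|\nabla V_R(\theta_R)\|^2]$ is at most the right-hand side of \eqref{eq:up}. In particular, if $h_k=\nabla V_k(\theta_k)$ and $\varsigma_k\le\sigma_0$, it is $\mathcal O(\log n/\sqrt n)$ for every admissible $(\delta_k)$.
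\end{corollary}

For the Importance Weighted Autoencoder (IWAE), let $V_k$ be the negative IWAE objective with $N_k$ samples, as a function of the decoder and encoder parameters. If $(N_k)$ is non-decreasing, then $(V_k)$ is non-increasing and lies above the negative log-likelihood $V$ \cite[Theorem 1]{burda}. Assume that $V$ is bounded below, that the $V_k$ are uniformly smooth, and that their gradients are estimated without bias and with bounded variance. Assume also that the decoder gradients of $V_k$ and $V$ differ by at most $B/N_k$; see \cite[Theorem B.1]{surendran} for such a bound. Then
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\le\frac{2B^2}{n}\sum_{k=1}^nN_k^{-2}+\mathcal O\Big(\frac{\log n}{\sqrt n}\Big).
\]
Thus $N_k=\lceil k^{1/4}\rceil$ suffices, even for classical Adagrad.

\section{Discussion}

We have identified the worst-case cost of gradient bias for Adagrad and AMSGRAD up to universal constants. It is much smaller than the previous bound, but it can be much larger than the cost $b^2$ paid by SGD. Our lower bounds concern the uniformly drawn iterate. They use a non-convex objective that depends on the horizon and an estimator whose law depends on time. Convex objectives and the last iterate under the Polyak--\L{}ojasiewicz condition may behave differently. Extending Theorem~\ref{thm:up} to full-matrix preconditioners also remains open.

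\appendix

\section{Convergence Proofs}

We use two standard inequalities. For $y_j\ge0$ with partial sums $Y_j$, and $a>0$,
\begin{equation}\label{eq:sums}
\sum_{j\le t}\frac{y_j}{a+Y_j}\le\log\Big(1+\frac{Y_t}{a}\Big),\qquad
\sum_{j\le t}\frac{y_j}{\sqrt{Y_j}}\le2\sqrt{Y_t}.
\end{equation}
For a real random variable $X$, we write $\|X\|_p=\E[|X|^p]^{1/p}$.

\subsection{Proof of Theorem~\ref{thm:up} and Corollary~\ref{cor:sur}}

We work in the setting of Corollary~\ref{cor:sur}, since the theorem is the case $V_k=V$. Let $e_k=h_k-\nabla V_k(\theta_k)$, $a_k=k\delta_k$ and $S_{k,i}=\sum_{j\le k}g_{j,i}^2$. Define
\[
s_{k,i}=a_k+S_{k,i},\qquad \tilde s_{k,i}=a_k+S_{k-1,i}+\E_k[g_{k,i}^2],\qquad u_{k,i}=g_{k,i}/\sqrt{s_{k,i}} .
\]
Then $\theta_{k+1}=\theta_k-cu_k$ and $|u_{k,i}|\le1$. For $k\le n$ we thus have $\|\theta_k-\theta_1\|\le cn\sqrt d$. Since $V_k(\theta_1)-V_*\le\Delta$, smoothness gives
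\begin{equation}\label{eq:crude}
V_k(\theta_k)-V_*\le\frac{B_n^2}{2L},\qquad\|\nabla V_k(\theta_k)\|\le B_n,\qquad\E_k[\|g_k\|^2]\le J_n .
\end{equation}
These bounds ensure that all expectations below are finite.

Partition $\{1,\dots,n\}$ into the blocks $I_N=\{k\le n:N\le k<2N\}$, where $N\le n$ is a power of two. For $k\in I_N$, call the pair $(k,i)$ \emph{fresh} if
\[
a_N+S_{k-1,i}<Nb_N^2/d .
\]
This condition is known before $g_k$ is drawn. Write $e_k=e_k'+e_k''$, where $e_k'$ keeps the fresh coordinates of $e_k$ and $e_k''$ keeps the others. The first lemma bounds the two parts in different ways.

\begin{lemma}\label{lem:bias}
Almost surely,
\[
\sum_{k=1}^n|\langle e_k',u_k\rangle|+\frac12\sum_{k=1}^n\sum_{i=1}^d\frac{(e_{k,i}'')^2}{\sqrt{\tilde s_{k,i}}}\le7\sqrt n\,\avg{\psi}.
\]
\end{lemma}

\begin{proof}
Fix a block $I_N$ and let $x=b_N^2/(d\delta_N)$. By H2, $\sum_{k\in I_N}\|e_k\|^2\le Nb_N^2$. A pair that is not fresh has $\tilde s_{k,i}\ge N\max\{\delta_N,b_N^2/d\}$, so
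\[
\sum_{k\in I_N}\sum_i\frac{(e_{k,i}'')^2}{\sqrt{\tilde s_{k,i}}}\le\sqrt N\,\psi_N^\circ\le\sqrt{2N}\,\psi_N .
\]

Fresh pairs exist only if $x>1$. For a given $i$, the fresh times, if any, form an interval $\{N,\dots,t\}$. We bound the last term by one and the others by \eqref{eq:sums}:
\[
\sum_{k=N}^tu_{k,i}^2\le1+\log\frac{a_N+S_{t-1,i}}{a_N}\le1+\log x\le3\log(1+x).
\]
The Cauchy--Schwarz inequality over the fresh pairs of the block gives
\[
\sum_{k\in I_N}|\langle e_k',u_k\rangle|\le b_N\sqrt N\sqrt{3d\log(1+x)}=\sqrt{3N}\,\psi_N .
\]

For $N/2<k\le N$ we have $b_k\ge b_N$ and $\delta_k\le2\delta_N$, so $\psi_k\ge\psi_N/\sqrt2$. Hence $\sqrt N\psi_N\le2\sqrt2\sum_{N/2<k\le N}k^{-1/2}\psi_k$. We conclude by summing over $N$, since $2\sqrt2(\sqrt3+\sqrt2/2)\le7$.
\end{proof}

Set $w_k=\nabla V_k(\theta_k)+e_k'=h_k-e_k''$ and $D_k=\sum_i(w_{k,i}^2+h_{k,i}^2)/\sqrt{\tilde s_{k,i}}$. Both are known before $g_k$ is drawn. The next lemma adapts the comparison argument of \cite{ward,defossez}.

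\begin{lemma}\label{lem:step}
For every $k$,
\begin{gather*}
\E_k[\langle w_k,u_k\rangle]\ge\frac{D_k}4-\frac12\sum_i\frac{(e_{k,i}'')^2}{\sqrt{\tilde s_{k,i}}}-4\varsigma_k\,\E_k[\|u_k\|^2],\\
\E_k\big[\langle w_k,u_k-\E_k[u_k]\rangle^2\big]\le9\sqrt d\,\varsigma_kD_k .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $i$ and drop the indices $(k,i)$. Let $\xi=g-h$ and $\varsigma^2=\E_k[\xi^2]$. Since $|g|\le\sqrt s$ and $h^2+\varsigma^2\le\tilde s$,
\[
|\tilde s-s|=|h^2+\varsigma^2-g^2|\le|\xi|(|g|+|h|)+\varsigma^2\le(|\xi|+\varsigma)(\sqrt s+\sqrt{\tilde s}).
\]
It follows that
\begin{equation}\label{eq:proxy}
\big|u-g/\sqrt{\tilde s}\big|\le|u|\,(|\xi|+\varsigma)/\sqrt{\tilde s}.
\end{equation}
By the Cauchy--Schwarz and Young inequalities,
\[
w\,\E_k[u]\ge\frac{wh-2|w|\varsigma\,\E_k[u^2]^{1/2}}{\sqrt{\tilde s}}
\ge\frac{wh-w^2/4}{\sqrt{\tilde s}}-\frac{4\varsigma^2}{\sqrt{\tilde s}}\,\E_k[u^2].
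\]
Now $2wh=w^2+h^2-(e'')^2$ and $\varsigma^2/\sqrt{\tilde s}\le\varsigma\le\varsigma_k$. Summing over $i$ proves the first claim.

By \eqref{eq:proxy} and $|u|\le1$, we have $|u-h/\sqrt{\tilde s}|\le(2|\xi|+\varsigma)/\sqrt{\tilde s}$. The conditional standard deviation of $u$ is therefore at most $3\varsigma/\sqrt{\tilde s}$. By the Minkowski and Cauchy--Schwarz inequalities, the left-hand side of the second claim is at most
\[
9\Big(\sum_i\frac{w_{k,i}^2}{\sqrt{\tilde s_{k,i}}}\Big)\Big(\sum_i\frac{\varsigma_{k,i}^2}{\sqrt{\tilde s_{k,i}}}\Big)\le9D_k\sum_i\varsigma_{k,i}\le9\sqrt d\,\varsigma_kD_k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Q}
Let $Q=\sum_{k\le n}\|u_k\|^2$ and $\tilde Q=\sum_{k\le n}\E_k[\|u_k\|^2]$. Then $\|Q\|_4\le d\ell_n$ and $\|\tilde Q\|_4\le4d\ell_n$.
\end{lemma}

\begin{proof}
Since $a_k\ge\delta_1$, \eqref{eq:sums} gives $Q\le d\log(e^3+\delta_1^{-1}\sum_{k\le n}\|g_k\|^2)$. The function $\log^4$ is concave on $[e^3,\infty)$, so Jensen's inequality and \eqref{eq:crude} give the first bound.

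The second is the classical moment inequality for compensators. The partial sum $\tilde Q_k$ is known before $g_k$ is drawn, and $\tilde Q^4\le4\sum_k\tilde Q_k^3\,\E_k[\|u_k\|^2]$. Hence $\E[\tilde Q^4]\le4\E[\tilde Q^3Q]\le4\|\tilde Q\|_4^3\|Q\|_4$.
\end{proof}

\textbf{A second moment bound.} Let $D=\sum_{k\le n}D_k$ and
\[
Z=\max\Big\{\frac D4,\ \max_{k\le n}\frac{V_k(\theta_k)-V_*}{c}\Big\},\qquad
\mathcal M=\max_{t\le n}\Big|\sum_{k\le t}\langle w_k,u_k-\E_k[u_k]\rangle\Big| .
\]
The variable $Z$ is bounded, and we write $z=\|Z\|_2$. By H3, $\varsigma_k\le\sigma_0+\chi\sqrt{cZ}$ for all $k\le n$. Smoothness and $V_{k+1}\le V_k$ give
\[
V_{k+1}(\theta_{k+1})\le V_k(\theta_k)-c\langle w_k,u_k\rangle+c\langle e_k',u_k\rangle+\frac{Lc^2}2\|u_k\|^2 .
\]
Sum this inequality over $k\le t$, for each $0\le t\le n$, and apply Lemmas~\ref{lem:bias} and~\ref{lem:step}. As the objective gaps and the $D_k$ are non-negative, we obtain
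\begin{equation}\label{eq:Z}
Z\le\frac\Delta c+7\sqrt n\avg{\psi}+\frac{Lc}2Q+4\big(\sigma_0+\chi\sqrt{cZ}\big)\tilde Q+\mathcal M .
\end{equation}
We have $4\chi\sqrt{cZ}\,\tilde Q\le Z/4+16c\chi^2\tilde Q^2$. By Doob's inequality and Lemma~\ref{lem:step},
\[
\E[\mathcal M^2]\le36\sqrt d\;\E\big[(\sigma_0+\chi\sqrt{cZ})D\big]\le144\sqrt d\,\big(\sigma_0z+\chi\sqrt c\,z^{3/2}\big).
\]
Young's inequality then gives $\|\mathcal M\|_2\le z/4+C(\sigma_0\sqrt d+c\chi^2d)$. Taking $L^2$ norms in \eqref{eq:Z} and using Lemma~\ref{lem:Q}, we conclude that
\begin{equation}\label{eq:z}
z\le C\sqrt n\,\Gamma,\qquad\text{where }\Gamma=\avg{\psi}+\tau_n .
\end{equation}

\textbf{Removing the weights.} Let $\mathcal G=\E[\|\nabla V_R(\theta_R)\|^2]$ and $W=a_n+\sum_{k\le n}(\|g_k\|^2+\E_k[\|g_k\|^2])$. Since $\tilde s_{k,i}\le W$, we have $\sum_{k\le n}\|h_k\|^2\le D\sqrt W$. Also $n^{-1}\sum_{k\le n}b_k^2\le\avg{b^2}$. The Cauchy--Schwarz inequality, H2 and H3 therefore give
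\begin{gather*}
\mathcal G\le2\avg{b^2}+\frac{8z}{\sqrt n}\Big(\frac{\E[W]}n\Big)^{1/2},\\
\frac{\E[W]}n\le\delta_n+4\avg{b^2}+(4+2\sigma_1^2)\mathcal G+2\sigma_0^2+2\sigma_2^2cz .
\end{gather*}
Insert \eqref{eq:z}, and use Young's inequality to absorb the term $C\Gamma\sqrt{(1+\sigma_1^2)\mathcal G}$ into the left-hand side. This yields
\[
\mathcal G\le C\big[\avg{b^2}+\sqrt{\delta_n}\,\Gamma+\Phi_n(\Gamma)\big].
\]
Finally, $\sqrt{\delta_n}\avg{\psi}\le\avg{b^2}$ and $\Phi_n(x+y)\le2\Phi_n(x)+2\Phi_n(y)$, which proves \eqref{eq:up}. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

From its definition, $\psi_n=\Theta(n^{-q})$ if $\beta\le\alpha$, and $\psi_n=\Theta(n^{-q}\sqrt{\log n})$ if $\beta>\alpha$. Since $\beta\le1/2$, the condition $q<1/2$ is equivalent to $\alpha<1/4+\beta/2$.

Suppose that $q<1/2$. Then \eqref{eq:slow} holds, $\avg{\psi}=\Theta(\psi_n)$ and $\avg{b^2}=\mathcal O(\psi_n)$. The second bracket of \eqref{eq:up} is $o(\psi_n)$. Theorems~\ref{thm:up} and~\ref{thm:low} thus give $\mathcal R_n=\Theta(\Phi_n(\psi_n))$. The leading term of $\Phi_n(\psi_n)$ is the first if $\sigma_2=0$ and $q>0$, and the last if $\sigma_2>0$. If $\alpha=0$, then $\psi_k$ is non-decreasing, so $\avg{\psi}\le2\psi_n$ and $\avg{b^2}\le2b_1^2$. This gives the universal constants in (i).

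Suppose that $q\ge1/2$. Then $\alpha\ge\beta$, and both $\psi_k$ and $b_k^2$ are $\mathcal O(k^{-1/2})$. By Theorem~\ref{thm:up}, $\mathcal R_n=\mathcal O(\log^3n/\sqrt n)$, and $\mathcal R_n=\mathcal O(\log n/\sqrt n)$ if $\sigma_1=\sigma_2=0$. The four claims follow from these two cases. \qed

\subsection{Proof of Theorem~\ref{thm:ema}(i)}

Here $K$ denotes constants with the dependence stated in the theorem. Let $e_k=h_k-\nabla V(\theta_k)$, $\gamma_0=c$, $A_0=\delta^{-1/2}I_d$, $P_k=\gamma_kA_k$ and $\pi_k=\|P_k-P_{k-1}\|$. By H4, $\|m_k\|\le M$, $\|h_k\|\le M$ and $\|\nabla V(\theta_k)\|\le2M$.

For AMSGRAD, the entries of $P_k$ are non-increasing, so $\sum_k\pi_k\le\operatorname{tr}P_0$. For Adam, $|v_{k,i}-v_{k-1,i}|\le(1-\rho_2)M^2$, so $\pi_k\le(\gamma_{k-1}-\gamma_k)\delta^{-1/2}+\gamma_k(1-\rho_2)M^2\delta^{-3/2}$. In both cases,
\begin{equation}\label{eq:tv}
\sum_{k\le n}\pi_k\le K\big(1+\iota(1-\rho_2)\sqrt n\big).
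\end{equation}

We treat momentum with the usual auxiliary sequence, as in \cite{surendran}. Let $\kappa=\rho_1/(1-\rho_1)$ and $\tilde\theta_k=\theta_k-\kappa P_{k-1}m_{k-1}$. Then $\tilde\theta_1=\theta_1$ and
\[
\tilde\theta_{k+1}-\tilde\theta_k=-P_kg_k+\kappa(P_{k-1}-P_k)m_{k-1}.
\]
Both $\|\tilde\theta_{k+1}-\tilde\theta_k\|$ and $\|\tilde\theta_k-\theta_k\|$ are at most $K/\sqrt k$. By smoothness,
\begin{equation}\label{eq:desc}
V(\tilde\theta_{k+1})\le V(\tilde\theta_k)-\langle\nabla V(\theta_k),P_kg_k\rangle+K(k^{-1}+\pi_k).
\end{equation}

\textbf{Steps with $b_k^2\le d\delta$.} Replace $P_k$ by $P_{k-1}$, which is known before $g_k$ is drawn. For positive definite $P$, we have $2\langle h-e,Ph\rangle\ge\langle h,Ph\rangle-\langle e,Pe\rangle$. Since $\gamma_{k-1}\le2\gamma_k$, this gives
\[
\E[\langle\nabla V(\theta_k),P_kg_k\rangle]\ge\tfrac12\E[\langle h_k,P_{k-1}h_k\rangle]-\gamma_k\psi_k^\circ-K\E[\pi_k].
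\]

\textbf{Steps with $b_k^2>d\delta$.} Write $\nabla V(\theta_k)=h_k-e_k$ and replace $P_k$ by $P_{k-1}$ only in the first term:
\[
\E[\langle\nabla V(\theta_k),P_kg_k\rangle]\ge\E[\langle h_k,P_{k-1}h_k\rangle]-\gamma_kb_k\E[\|A_kg_k\|]-K\E[\pi_k].
\]
Let $\kappa_2=\rho_2/(1-\rho_2)$ and $\lambda_k=\sum_i\log(1+v_{k,i}/\delta)$, so that $\lambda_0=0$ and $0\le\lambda_k\le M^2/\delta$. We have $g_k^2=v_k+\kappa_2(v_k-v_{k-1})$, $\hat v_k\ge v_k$ and $1-1/x\le\log x$. Hence $\|A_kg_k\|^2\le d+\kappa_2(\lambda_k-\lambda_{k-1})$, and
\[
\gamma_kb_k\|A_kg_k\|\le\frac{\gamma_kb_k}{2\sqrt d}\big(d+\|A_kg_k\|^2\big)\le\gamma_k\psi_k^\circ+\frac{\kappa_2\gamma_kb_k}{2\sqrt d}(\lambda_k-\lambda_{k-1}).
\]
These steps form an initial interval, and $\gamma_kb_k$ is non-increasing. By summation by parts, the last terms add up to at most $K\kappa_2$.

\textbf{Conclusion.} The eigenvalues of $P_{k-1}$ are at least $c/\sqrt{n(\delta+M^2)}$ for $k\le n$. Summing \eqref{eq:desc} in expectation and using \eqref{eq:tv}, we get
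\[
\E[\|h_R\|^2]\le2\sqrt{\delta+M^2}\,\avg{\psi^\circ}+K\Big(\frac{\log n+1+\kappa_2}{\sqrt n}+\iota(1-\rho_2)\Big).
\]
Now use $\E[\|\nabla V(\theta_R)\|^2]\le2\E[\|h_R\|^2]+2\avg{b^2}$, $\sqrt\delta\,\psi_k^\circ\le b_k^2$ and $1+\kappa_2=(1-\rho_2)^{-1}$. The minimum with $M$ in the statement follows from $\|\nabla V(\theta_k)\|^2\le4M^2$. \qed

\section{Proofs of the Lower Bounds}

We prove Theorems~\ref{thm:low} and~\ref{thm:ema}(ii) together. We first run the algorithm from $\theta_1=0$ on prescribed independent vectors $\hat g_1,\dots,\hat g_n$. We then build an objective and a valid estimator that reproduce this run with probability at least $1/2$.

In this section, $K$ denotes constants that may depend on everything except $n$, and $n$ is large. Write $b=b_n$ and $\delta=\delta_n$. Let $\psi=\psi_n$ for Adagrad and $\psi=\psi_n^\circ$ for the moving average methods. Put $\rho_1=0$ in the first case and $\sigma_1=0$ in the second. Set
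\[
T=\lfloor n/3\rfloor\ge n/4,\qquad\mu_1=b/4,\qquad H=c\psi\sqrt n/100,\qquad\varepsilon=1/14400 .
\]
The iterates will climb to height $H$ on a slope $\mu_1$. They will then descend a slope of order $G$ under noise of size at least $\nu$, where
\begin{align*}
\nu&=(\sigma_0^2+\sigma_2^2H/4)^{1/2},&G&=\varepsilon\big(\sqrt{\nu\psi}+(1+\sigma_1)\psi\big)&&\text{for Adagrad},\\
\nu&=M/2,&G&=\varepsilon\sqrt{M\min\{\psi,M\}}&&\text{otherwise}.
\end{align*}
In both cases,
\begin{equation}\label{eq:G}
G^2\le2\varepsilon\psi\Sigma,\qquad\text{where }\Sigma=\nu+(1+\sigma_1)G .
\end{equation}
For Adagrad, $G^2\ge C^{-1}\Phi_n(\psi)$. So both theorems follow from the lower bound $C^{-1}(b^2+G^2)$. Since $\delta_1/n\le\delta\le\delta_1$ and $b\le b_1$, we also have
\begin{equation}\label{eq:psi}
b^2/K\le\psi\le Kb\sqrt{\log n}.
\end{equation}
We denote by $\mathbf 1$ the vector of ones and by $\mathbf e$ the first basis vector.

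\subsection{The climb}

\begin{lemma}\label{lem:climb}
There are $t_1,\dots,t_T\in(0,\mu_1/\sqrt d\,]$ such that the inputs $\hat g_k=-t_k\mathbf 1$ move the iterates monotonically to a point $\theta_{T+1}=X\mathbf 1$ with $\mu_1\sqrt d\,X\ge H$.
\end{lemma}

\begin{proof}
For Adagrad, let $x=b^2/(d\delta)$, $y=\log(1+x)/64$ and
\[
t_k^2=n\delta\big(e^{ky/T}-e^{(k-1)y/T}\big).
\]
From $\log(1+x)\le x/\sqrt{1+x}$ we get $ye^y\le x/64$. Thus $t_k^2\le4\delta ye^y\le\mu_1^2/d$. Moreover, $k\delta_k+\sum_{j\le k}t_j^2\le n\delta e^{ky/T}$ and $y\le K\log n\le T$. Each step therefore increases every coordinate by at least $c(1-e^{-y/T})^{1/2}\ge c\sqrt{y/(2T)}$. It follows that $X\ge c\sqrt{n\log(1+x)/512}$, and $\mu_1\sqrt d\,X\ge c\psi\sqrt n/(64\sqrt2)\ge H$.

For the moving average methods, take $t_k=t=\mu_1/\sqrt d$. Then $\hat v_{k,i}\le t^2$, and step $k$ increases every coordinate by at least $cn^{-1/2}(1-\rho_1^k)\,t/\sqrt{\delta+t^2}$. For large $n$, $\sum_{k\le T}(1-\rho_1^k)\ge n/4$. Hence
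\[
\mu_1\sqrt d\,X\ge\frac{c\sqrt n}4\,\frac{\mu_1^2}{\sqrt{\delta+\mu_1^2/d}}\ge\frac{c\psi\sqrt n}{64\sqrt2}\ge H.\qedhere
\]
\end{proof}

Define $\varphi:\R\to[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,4\max(t,0)/H\}$.

\textbf{The case $G<2b$.} Take $V(\theta)=\varphi(\mu_1\langle\mathbf 1,\theta\rangle/\sqrt d)$ and $\hat g_k=0$ for $T<k\le n$. The origin is a minimizer. By \eqref{eq:psi}, $\nabla V$ is Lipschitz with constant $4\mu_1^2/H\le K/\sqrt n\le L$. Since $\|\nabla V\|\le\mu_1$ and $\|\hat g_k\|\le\mu_1$, the choice $g_k=\hat g_k$ is a noiseless estimator with bias at most $b\le b_k$. After time $n$, we use exact gradients. For $T<k\le n$, all coordinates of $\theta_k$ are at least $X$, so $\|\nabla V(\theta_k)\|=\mu_1$. This gives the lower bound $b^2/24\ge C^{-1}(b^2+G^2)$.

From now on, we assume that $G\ge2b=8\mu_1$.

\subsection{The descent}

Let $r=\lfloor T/(1+\sigma_1)^2\rfloor$. For $1\le j\le n-T$, define
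\[
(\mu_j,\nu_j^2)=\begin{cases}\big(\mu_1(G/\mu_1)^{(j-1)/r},\ \nu^2\big)&\text{if }j\le r,\\ \big(G,\ \nu^2+\sigma_1^2G^2/4\big)&\text{if }j>r.\end{cases}
\]
Let $\hat g_{T+j}=\pm(\mu_j^2+\nu_j^2)^{1/2}\,\mathbf e$, with independent signs chosen so that $\E[\hat g_{T+j}]=-\mu_j\mathbf e$. Its variance is $\nu_j^2$.

The squares of the inputs are deterministic, hence so is the first diagonal entry $p_j$ of $\gamma_{T+j}A_{T+j}$. Let $x_j$ be the first coordinate of $\theta_{T+j}$ and $\bar x_j=\E[x_j]$. The other coordinates are deterministic and at least $X$. Up to time $T+j$, the first coordinates of the inputs have means in $[-\mu_j,0]$. Therefore
\begin{equation}\label{eq:incr}
\bar x_1=X,\qquad(1-\rho_1)p_j\mu_j\le\bar x_{j+1}-\bar x_j\le p_j\mu_j .
\end{equation}
Let $f$ interpolate the values $f(\bar x_j)=\mu_j-\mu_1$ linearly, with $f=0$ to the left of $X$ and $f=G-\mu_1$ to the right of $\bar x_{r+1}$. Denote its Lipschitz constant by $\omega$.

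\begin{lemma}\label{lem:scales}
As $n\to\infty$, the quantities $\omega\sqrt{\log n}/b$, $G^2/H$ and $G\sqrt{\log n}/H$ tend to zero. For large $n$,
\[
\max_j\int_{-\infty}^{\bar x_j}f(t)\,\mathrm dt\le\frac H4\qquad\text{and}\qquad\E\Big[\max_j|x_j-\bar x_j|^2\Big]\le K\log n .
\]
\end{lemma}

\begin{proof}
\emph{The limits.} Let $\zeta=b\sqrt n$, so that $n^{1/2-\bar\alpha}\le\zeta\le b_1\sqrt n$. Let $S=1+\nu+G$. By \eqref{eq:psi} and $G\le K(\nu+\psi)$, we have $S\le K\sqrt{\zeta\log n}$. In particular, $S\log^2n/\zeta\to0$.

We have $p_j\ge1/(KS\sqrt n)$. Since $\log(G/\mu_1)\le K\log n$ and $r\ge n/K$,
\begin{equation}\label{eq:ratio}
\mu_{j+1}/\mu_j-1\le K\log n/n\le1 .
\end{equation}
With \eqref{eq:incr}, this gives $\omega\le KS\log n/\sqrt n$. By \eqref{eq:G}, $G^2\le KS\psi$. Using \eqref{eq:psi} again, we find
\[
\frac{\omega\sqrt{\log n}}b\le\frac{KS\log^{3/2}n}\zeta,\qquad\frac{G^2}H\le\frac{KS}{\sqrt n},\qquad\frac{G^2\log n}{H^2}\le\frac{KS\log n}{\zeta^2}.
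\]
All three bounds tend to zero.

\emph{The integral.} By \eqref{eq:incr} and \eqref{eq:ratio}, it is at most $2\sum_jp_j\mu_j^2$. For Adagrad, $p_j\le c\big(\sum_{l\le j}(\mu_l^2+\nu_l^2)\big)^{-1/2}$. Keeping either the $\mu_l$ or the $\nu_l$ in this sum and using \eqref{eq:sums}, we get
\[
\sum_{j\le r}p_j\mu_j^2\le\frac{2cG^2\sqrt r}{\max\{G,\nu\}}\le\frac{4cG^2\sqrt n}\Sigma .
\]
Keeping only the indices $l>r$, we get
\[
\sum_{j>r}p_j\mu_j^2\le\frac{2cG^2\sqrt n}{(G^2+\nu^2+\sigma_1^2G^2/4)^{1/2}}\le\frac{5cG^2\sqrt n}\Sigma .
\]
By \eqref{eq:G}, the integral is at most $36\varepsilon c\psi\sqrt n=H/4$.

For the moving average methods, $\hat v_{T+j,1}\ge(1-\rho_2^j)\nu^2$, so $p_j\le4c(1-\rho_2^j)^{-1/2}/(M\sqrt n)$. For large $n$, $\sum_{j\le n-T}(1-\rho_2^j)^{-1/2}\le n$. The integral is then at most $8cG^2\sqrt n/M\le8\varepsilon^2c\psi\sqrt n\le H/4$.

\emph{The fluctuations.} Let $\xi_l=\langle\hat g_{T+l},\mathbf e\rangle+\mu_l$. These variables are independent and centered, and
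\[
x_j-\bar x_j=-(1-\rho_1)\sum_{s\ge0}\rho_1^s\sum_{1\le l<j-s}p_{l+s}\,\xi_l .
\]
Each inner sum is a martingale in $j$. For Adagrad, only $s=0$ contributes, and its variance is at most $\sum_lp_l^2\nu_l^2\le K\log n$ by \eqref{eq:sums}. For the other methods, $p_l\le K/\sqrt n$, so every inner sum has variance at most $K$. The inequalities of Doob and Minkowski complete the proof.
\end{proof}

\subsection{The objective and the estimator}

Define
\[
F(\theta)=\frac{\mu_1}{\sqrt d}\langle\mathbf 1,\theta\rangle-\int_{-\infty}^{\langle\mathbf e,\theta\rangle}f(t)\,\mathrm dt,\qquad V=\varphi\circ F .
\]
Then $V(0)=0=\inf V$ and $\|\nabla F\|\le G$. The gradient of $V$ is Lipschitz with constant $\omega+4G^2/H$, which is at most $L$ for large $n$ by Lemma~\ref{lem:scales}. Thus H1 holds with $\Delta=0$.

Let $\Pi_\theta$ be the projection onto the closed ball of center $\nabla V(\theta)$ and radius $b$. For $k\le n$, set
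\[
g_k=\Pi_{\theta_k}\big(\E[\hat g_k]\big)+\eta_k(\theta_k)\big(\hat g_k-\E[\hat g_k]\big).
\]
For Adagrad, $\eta_k(\theta)$ is the largest number in $[0,1]$ for which the variance bound of H3 holds at $\theta$. For the other methods, $\eta_k=1$. After time $n$, we use exact gradients.

By construction, H2 holds, and so does H3 for Adagrad. Moreover, $\|g_k\|\le3G+b+\max_j\nu_j$. This proves the last assertion of Theorem~\ref{thm:low}. It also gives H4 for the moving average methods, since there $2b\le G\le\varepsilon M$ and $\nu_j=M/2$.

It remains to check that this estimator reproduces the prescribed run. By Lemma~\ref{lem:scales} and Markov's inequality, for large $n$ there is an event of probability at least $1/2$ on which the prescribed run satisfies
\[
\omega\max_j|x_j-\bar x_j|\le\mu_1\qquad\text{and}\qquad G\max_j|x_j-\bar x_j|\le H/4 .
\]
We work on this event.

For $k\le T$, the first coordinate of $\theta_k$ is at most $X$, so $\|\nabla V(\theta_k)\|\le\mu_1$. Hence $\|\hat g_k-\nabla V(\theta_k)\|\le2\mu_1\le b$.

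For $k=T+j$, Lemmas~\ref{lem:climb} and~\ref{lem:scales} give $F(\E[\theta_k])\ge3H/4$, so $F(\theta_k)\ge H/2$. Thus $V(\theta_k)\ge H/4$ and $\nabla V(\theta_k)=\mu_1\mathbf 1/\sqrt d-f(x_j)\mathbf e$. Since $|f(x_j)-\mu_j|\le2\mu_1$,
\[
\|\nabla V(\theta_k)-\E[\hat g_k]\|\le3\mu_1\le b .
\]
For $j>r$, this also gives $\|\nabla V(\theta_k)\|\ge G-3\mu_1\ge G/2$. In the case of Adagrad, these lower bounds on $V(\theta_k)$ and $\|\nabla V(\theta_k)\|$ show that H3 allows the variance $\nu_j^2$ at $\theta_k$.

Along the prescribed run, the projection therefore leaves $\E[\hat g_k]$ unchanged and $\eta_k(\theta_k)=1$. By induction on $k$, the actual and prescribed runs coincide on our event. At least $n-T-r\ge n/3$ indices satisfy $j>r$, so
\[
\E\big[\|\nabla V(\theta_R)\|^2\big]\ge\frac12\cdot\frac13\cdot\frac{G^2}4\ge C^{-1}(b^2+G^2),
\]
where the last step uses $G\ge2b$. This proves Theorems~\ref{thm:low} and~\ref{thm:ema}(ii). \qed

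\end{document}
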